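# Model-Based Classification with Several Parameters: An Approximation Scheme for Kullback–Leibler Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum-likelihood classification of trajectories under categorical and Poisson movement models with $d$ parameters. This is the problem of clustering under the Kullback–Leibler divergence. For fixed $d$ and $\varepsilon>0$ we give a randomised algorithm that partitions $k$ trajectories of total length $N$ into at most $\ell$ classes, and loses at most $1+\varepsilon$ times as much log-likelihood as the best such partition. It runs in $k\cdot 2^{(\log\log N)^{O(1)}}=k\cdot N^{o(1)}$ time on a real RAM. The number $\ell$ is part of the input and is not exceeded, and observed frequencies may be arbitrarily small or zero. To our knowledge, the best previously published approximation factor in this setting was logarithmic.

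We also prove two limits. Under the exponential time hypothesis, the factor depending on $N$ cannot be made polylogarithmic for $d\ge14$. For the Brownian model with six separate diffusion coefficients, the corresponding problem has no polynomial-time approximation scheme unless P = NP.

## 1 Introduction

A tracking study typically produces many pieces of movement, and the analyst wants to know which of them show the same behaviour. Alewijnse, Buchin, Buchin, Sijben and Westenberg [3] treat this as a model-fitting problem. A *classification* partitions the trajectories into *classes* and gives each class one parameter value of a movement model. Its quality is measured by its log-likelihood.

Their classification algorithms apply to models with a single parameter. They rely on the fact that a trajectory joins one of the two classes adjacent to its own best parameter value. As the authors point out, this fact has no counterpart for several parameters, and they leave that case open.

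Here we consider models with any fixed number of parameters. We first review work on squared distances and on likelihoods, and then state the problem and our results.

### 1.1 Classification by Squared Distances

For Gaussian steps with unknown drift and known variance, classification is the Euclidean $k$-means problem. In fixed dimension, polynomial-time approximation schemes were found by Friggstad et al. [14] and by Cohen-Addad, Klein and Mathieu [11]. Cohen-Addad, Feldmann and Saulpic [9] obtained near-linear time, building on the random dissections of Arora et al. [4]. See [10] for recent bounds. All these results use the triangle inequality, which lets a class take over the members of any nearby class at moderate cost.

### 1.2 Classification by Likelihood

In the *categorical model*, every link of a trajectory is of one of $d$ kinds, such as a direction sector or a range of speeds. The kinds are drawn independently with probabilities $y_1,\dots,y_d$. Suppose that trajectory $i$ has $w_i$ links, with relative frequencies $x_i$. Using $y$ instead of $x_i$ lowers its log-likelihood by $w_i\,\mathrm{KL}(x_i,y)$, where
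$$\mathrm{KL}(x,y)=\sum_{j=1}^d\Big(x_j\ln\frac{x_j}{y_j}-x_j+y_j\Big).$$
The same formula holds in the *Poisson model*, where $x_i$ lists the rates of $d$ kinds of events during an observation time $w_i$. The best parameter for a class is the weighted mean of its members [5]. Hence we need not require $y$ to be a probability vector.

This divergence satisfies no triangle inequality, even approximately. A class that almost never turns left is very expensive for a trajectory that occasionally does, however similar they are otherwise.

Known approximation schemes avoid this difficulty by bounding all frequencies away from zero, and their running time is exponential in the number of classes [2, 17]. Without such assumptions, Chaudhuri and McGregor [7] obtain a factor logarithmic in the number of unweighted input points. Ackermann et al. [1] prove hardness results for clustering under Bregman divergences. Cicalese et al. [8] show that, unless P = NP, there is no approximation scheme when $d$ is part of the input. Their algorithms concern the entropy of the classes. That objective exceeds ours by an additive term, so its approximation factors do not transfer.

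### 1.3 Problem Statement and Results

The input consists of vectors $x_1,\dots,x_k\in\mathbb R_{\ge0}^d$, weights $w_i\ge1$ with sum $N$, and an integer $\ell$.

**Definition 1.1.** The *cost* of a classification $\mathcal C$ with parameters $y(C)$ is
$$\sum_{C\in\mathcal C}\sum_{i\in C}w_i\,\mathrm{KL}(x_i,y(C)).\tag{1}$$
We write $\mathrm{Opt}$ for the least cost of a classification with at most $\ell$ classes.

Our main result is Theorem 3.9. For fixed $d$ and $\varepsilon$, it finds with high probability a classification with at most $\ell$ classes and cost at most $(1+\varepsilon)\mathrm{Opt}$, in $k\cdot2^{(\log\log N)^{O(1)}}$ time. This is almost linear in the number of links. For unweighted points it is $k^{1+o(1)}$. We use a real RAM with square roots, logarithms and rounding.

Section 2 describes the geometry of the log-likelihood functions, and Section 3 gives the algorithm. Section 4 proves the two lower bounds.

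Several ingredients come from earlier work:

- The comparison with Hellinger distance is from [7].
- From [9] we take the plan of improving a reference solution on a random grid, while keeping its badly cut centres.
- Paying for extra centres by deleting unpaired ones goes back to [11].
- We process points by increasing radius as in [6], and use smallest balls as in [15].

The main new difficulty is that a nearby centre may have to move before it can take over a trajectory. The move displaces other trajectories, and this can continue through many scales. We show that these chains are so sparse that a dynamic program can keep track of the harmful ones.

## 2 Geometry of the Log-likelihood Functions

In Sections 2 and 3 we fix $d$ and $0<\varepsilon\le1$, and put $\eta=\varepsilon/160$. Hidden constants may depend on $d$ and $\varepsilon$. We assume that $N$ exceeds a suitable constant, since otherwise $k\le N$ is constant and we can try all partitions.

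A *scale* is an integer power of two. Logarithms written $\log$ have base two. Let
$$\lambda=\lceil\log\log N\rceil,\qquad T=\lambda^d.$$
Let $m$ be the least scale that is at least $\lambda^8T$, and $\Lambda$ the least scale that is at least $\log^3N$. Then $m\le\Lambda$ and $\log\Lambda=O(\lambda)$.

### 2.1 Comparison with Squared Distances

We take square roots of all coordinates. Trajectory $i$ becomes the point $u_i=\sqrt{x_i}$, and a parameter $y$ becomes the *centre* $v=\sqrt y$. Distances and balls are Euclidean in these coordinates. The divergence becomes
$$D_i(v)=\sum_j\varphi(u_{ij},v_j),\qquad \varphi(u,v)=2u^2\ln(u/v)-u^2+v^2 .$$
Write $\ln^+z=\max(0,\ln z)$.

**Lemma 2.1.** *Let $u\ge0$ and $v,v'>0$, and put $A=\sqrt{\varphi(u,v)}+|v-v'|$. Then*
$$(u-v)^2\le\varphi(u,v)\le2(u-v)^2\big(1+\ln^+(u/v)\big),\tag{2}$$
$$\varphi(u,v')\le\varphi(u,v)+4A|v-v'|+2A^2\ln^+(v/v').\tag{3}$$

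*Proof.* The lower bound in (2) follows from $\ln(u/v)\ge1-v/u$, and is immediate for $u=0$.

The derivative of $\varphi(u,z)$ in $z$ is $2(z^2-u^2)/z$. For $z\ge u$ it lies in $[0,4(z-u)]$. For $z\le u$ it equals $-4(u-z)-2(u-z)^2/z$. Integrating from $u$ to $v$ gives the upper bound in (2). Integrating from $v$ to $v'$, where $|u-z|\le A$, gives (3). ∎

In particular,
$$D_i(v)=O\big(|u_i-v|^2\log N\big)\quad\text{if }v\in[1,\infty)^d\text{ and }|u_i-v|\le N^{O(1)}.\tag{4}$$

### 2.2 Boxes and Thinning

We now partition $[1,\infty)^d$ into boxes of nearly interchangeable centres. Fix a small scale $\kappa\le1/(4d)$, depending only on $d$ and $\eta$. For a scale $s=2^j$, the *break points* in $[1,\infty)$ are

- all multiples of $\kappa s$, and
- all numbers $2^a$ such that the integer $a\ge0$ is divisible by some $2^b\ge\kappa(j-a)$, with $b\ge0$ an integer.

They divide $[1,\infty)$ into intervals that are closed on the left. The products of $d$ such intervals are the *$s$-boxes*. Every break point for $2s$ is one for $s$, so these partitions are nested.

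**Lemma 2.2.** *For $s\le N^{O(1)}$, a ball of radius $s$ meets $O(T)$ of the $s$-boxes. If $\kappa$ is small enough, then for every scale $s$ and all $v,v'$ in the same $s$-box,*
$$D_i(v')\le D_i(v)+\eta\max\big(s^2,D_i(v)\big).$$

*Proof.* An interval of length $s$ contains $O(1/\kappa)$ multiples of $\kappa s$. Any other break point $2^a$ has $0\le a<j$. Each range $2^b\le j-a<2^{b+1}$ contributes $O(1/\kappa)$ of these, and there are $O(\lambda)$ ranges. This proves the first claim.

For the second claim, enlarge $s$ until $D_i(v)\le s^2$. By nestedness it then suffices to bound the increase in each coordinate by $\eta s^2/(4d)$. Consider one coordinate, with values $u,v,v'$. We have $|v-v'|\le\kappa s$ and $A\le2s$.

If $v'\ge v$ or $v\ge\sqrt\kappa\,s$, then $\ln^+(v/v')\le2\sqrt\kappa$. By (3) the increase is at most $24\sqrt\kappa\,s^2$.

Otherwise $v'<v<\sqrt\kappa\,s$. Put $g=\ln(s/v)\ge\frac12\ln(1/\kappa)$ and $a=\lfloor\log v\rfloor$. Let $b\ge0$ be least with $2^b\ge2\kappa(j-a)$, and round $a$ down to a multiple $a'$ of $2^b$. Then $a-a'\le4\kappa(j-a)\le j-a$, so $2^{a'}$ is a break point. Hence $v'\ge2^{a'}$, which gives
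$$\ln(v/v')\le2+4\kappa g.$$

By (2), $u\le2s$, so $2u^2\ln(u/v)\le5s^2$. Either $u^2\le sv=s^2e^{-g}$ or $\ln(u/v)\ge g/2$. In both cases $u^2\le5s^2/g$. The increase is therefore at most
$$2u^2\ln(v/v')\le(20/g+40\kappa)s^2 .$$
Both bounds are below $\eta s^2/(4d)$ for small $\kappa$. ∎

Suppose that each trajectory $i$ has a scale $1\le s_i\le N^{O(1)}$ and is assigned to a centre $v_i$ in a finite ordered set $V\subset[1,\infty)^d$. *Thinning* reassigns $i$ to the first centre of $V$ in the $s_i$-box of $v_i$.

**Observation 1.** *Thinning moves $v_i$ by at most $s_i$ and increases $D_i(v_i)$ by at most $\eta\max(s_i^2,D_i(v_i))$. Afterwards, for every $s>0$, a ball of radius $O(s)$ contains $O(T)$ centres that are assigned to trajectories with $s_i\ge s$.*

Indeed, round $s$ up to a scale. By nestedness, each such centre is the first in its $s$-box. The observation remains true if we refine the $s$-boxes by nested grids of side $s$.

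## 3 Classification

We describe one round of the algorithm. It receives a *reference classification* with at most $\ell$ classes and cost $Z>0$, and seeks one of cost at most $\mathrm{Opt}+40\eta Z$.

Sections 3.1 to 3.4 show that there is a good solution in which each cell of a random grid interacts with few centres. Section 3.5 finds such a solution by dynamic programming.

### 3.1 The Reference Classification

The cost is homogeneous, so we rescale the input to make $Z=N^2$. Let $S$ be the set of reference centres and $O^*$ the set of optimal centres, regarded as disjoint. In both sets, raise all coordinates below 1 to 1. This increases each cost by at most $dN$.

Let $r_i\ge1$ be the least scale such that $r_i^2$ is at least the value of $D_i$ at the reference centre of $i$. Thin the reference assignment with the scales $r_i$, and let $f_i\in S$ be the resulting centre of $i$. Remove unused centres from $S$. The algorithm computes $r_i$ and $f_i$. Everything that depends on $O^*$ is used only in the analysis.

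Let $t_i\ge r_i$ be the least scale with $t_i^2\ge\min_{o\in O^*}D_i(o)$. Assign $i$ to its cheapest centre in $O^*$ and thin with the scales $t_i$, obtaining $o_i$. Then
$$D_i(f_i)\le2r_i^2,\qquad D_i(o_i)\le2t_i^2,\qquad |f_i-o_i|\le3t_i .$$
Since $\sum_iw_it_i^2\le N+8(Z+dN)$, we also have
$$\sum_iw_it_i^2\le9Z,\qquad \sum_iw_iD_i(o_i)\le\mathrm{Opt}+10\eta Z.\tag{5}$$
In particular $t_i\le3N$. We call $w_it_i^2$ the *mass* of $i$.

Let $\delta(f)$ be the distance from $f$ to $O^*$. Applying (4) to the point of $O^*$ nearest to $f_i$ gives the second inequality in
$$\delta(f_i)/3\le t_i\le\Lambda\max\big(r_i,\delta(f_i)\big).\tag{6}$$

The *rank* $\rho(f)$ of $f\in S$ is the least scale that is at least $\delta(f)$ and at least $r_i$ for all $i$ with $f_i=f$. Thus $t_i\le\Lambda\rho(f_i)$. We call $i$ *wide* if $t_i\ge\rho(f_i)/\Lambda$, and *narrow* otherwise. The wide trajectories of one centre have $O(\lambda)$ different values of $t_i$.

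If $\rho(f)\ge2\delta(f)$, then $\rho(f)=r_i$ for some $i$ with $f_i=f$. So Observation 1 gives the following.

**Observation 2.** *A ball of radius $O(s)$ contains $O(T)$ centres $f\in S$ with $\rho(f)\ge\max(s,2\delta(f))$.*

### 3.2 Pairs and Chains

Process the trajectories by increasing $t_i$. If neither $o_i$ nor $f_i$ is paired yet, form a *pair* $\pi$ with $o_\pi=o_i$, $f_\pi=f_i$ and *size* $\sigma_\pi=t_i$. The *position* of $\pi$ is $o_\pi$, and its *rank* is $\rho(f_\pi)$. Note that $|o_\pi-f_\pi|\le3\sigma_\pi$ and $\sigma_\pi\le\Lambda\rho(f_\pi)$.

The *lifted* centres $o_\pi^+$ and $f_\pi^+$ are obtained by adding $\sigma_\pi/\Lambda^3$ to every coordinate of $o_\pi$ and $f_\pi$. Put $c_0=7+\sqrt d$.

**Lemma 3.1.** *Suppose that $\sigma_\pi\le t_i$ and that $D_i(a)\le4t_i^2$ for some $a\in\{o_\pi,f_\pi\}$. Then $o_\pi,f_\pi,o_\pi^+,f_\pi^+$ lie within distance $c_0t_i$ of $f_i$. Both lifted centres have $D_i=O(\lambda t_i^2)$.*

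*Proof.* By (2), $|a-f_i|\le4t_i$, which gives the distance bound. For a lifted centre $v$ we have $|a_j-v_j|\le4\sigma_\pi$ and $v_j\ge\sigma_\pi/\Lambda^3$. So $a_j/v_j\le1+4\Lambda^3$, and (3) gives the cost bound. ∎

For every $i$, at least one of $o_i,f_i$ lies in a pair of size at most $t_i$. Assign $i$ to such a point. Order all paired points by increasing pair size, and thin with the scales $t_i$. The pair containing the resulting point is the *backup* $b(i)$. It satisfies the hypotheses of Lemma 3.1, and its position is within $7t_i$ of $o_i$.

Call a pair *$s$-prominent* if its size is at least $s$, or its rank is at least $6s$, or it is the backup of a trajectory with $t_i\ge s$.

**Observation 3.** *A ball of radius $O(s)$ contains the positions of $O(T)$ pairs that are $s$-prominent.*

For pairs of size at least $s$, this is Observation 1 for the centres $o_i$. A smaller pair has both its points within $O(s)$ of the ball, and $\delta(f_\pi)<3s$. So either Observation 2 applies, or Observation 1 applies to the backups.

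When we move an optimal centre, some of its trajectories turn to their backups. These must then be lifted, which displaces further trajectories. We describe this as follows.

A *step* leads from $o_i$ to the position of $b(i)$ and has *label* $t_i$. A *chain* is a sequence of consecutive steps subject to two rules:

- If the first step leaves a pair $\pi$, its label is less than $\sigma_\pi$. A first step from an unpaired centre is unrestricted.
- Every later step that leaves a pair $\pi$ has label less than $\sigma_\pi/\Lambda^3$.

Since $\sigma_{b(i)}\le t_i$, labels drop by a factor of more than $\Lambda^3$ at each step. From a step with label $t$ onwards, a chain therefore moves at most $8t$.

The *reach* of a pair $\pi$ consists of $\pi$ and all pairs at which chains from $\pi$ end. It lies within $8\sigma_\pi$ of $o_\pi$.

**Lemma 3.2.** *For every scale $\rho$ and every ball of radius $O(\rho)$, there are $O(\lambda T)$ pairs of rank $\rho$ whose reach meets the ball.*

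*Proof.* For such a pair put $s=\max(\sigma_\pi,\rho)/8$. The pair is $s$-prominent and lies within $O(s)$ of the ball. Since $\sigma_\pi\le\Lambda\rho$, there are $O(\lambda)$ values of $s$. Apply Observation 3. ∎

Call a pair of rank $\rho$ *protected* if its reach meets the reach of a pair of rank at least $\Lambda^3\rho$. The next lemma is the key to the algorithm. It will let us move unprotected pairs at small expected cost, and store the protected ones in the table.

**Lemma 3.3.**

*(a) Every pair lies in the reach of $O(\lambda^2T)$ unprotected pairs.*

*(b) A ball of radius $O(\Lambda^2\rho)$ contains $O(\lambda^2T^3)$ protected pairs of rank $\rho$.*

*Proof.* Unprotected pairs that reach a common pair have ranks within a factor $\Lambda^3$ of each other. So (a) follows from Lemma 3.2.

For (b), put $R=\Lambda^2\rho$ and let $\pi$ be a protected pair of rank $\rho$ in the ball. Some pair $\pi^*$ lies both in its reach and in the reach of a pair $\pi'$ of rank at least $\Lambda R$. The pair $\pi^*$ is within $O(R)$ of the ball.

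Take a chain from $\pi'$ to $\pi^*$, possibly empty. Let $\pi''$ be the end of its last step with label at least $R$. If there is no such step, let $\pi''=\pi'$. In both cases $\pi''$ is $R$-prominent and within $8R$ of $\pi^*$. This leaves $O(T)$ possibilities for $\pi''$.

Of the steps after $\pi''$, only the first can have a label $t\ge\rho$. If it does, there are $O(\lambda)$ possibilities for $t$. The step ends at a $t$-prominent pair within $7t$ of $\pi''$, for which there are $O(T)$ possibilities. The remaining steps move at most $8\rho$.

Hence $\pi^*$ lies in one of $O(\lambda T^2)$ balls of radius $8\rho$, and these balls do not depend on $\pi$. Apply Lemma 3.2 to each. ∎

### 3.3 Saving Classes

We will need a few extra centres, so we first make room for them. Let $U$ be the set of centres $o_i$ that are unpaired, and let $n=|U|$.

Given $X\subseteq U$ and a set $Y$ of *blocked* pairs, call a pair *affected* if some chain from $X$ ends at it and contains no blocked pair. Call trajectory $i$ *affected* if $o_i$ lies in $X$ or in an affected pair.

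**Lemma 3.4.** *If $n\ge\lambda^6T$, there are $X$ and $Y$ with $|X|-|Y|\ge n/\lambda^3$ such that the affected trajectories have total mass $O(Z/\lambda^2)$.*

*Proof.* For $o\in U$, let $B_o$ be the ball around $o$ of radius $8\max\{t_i:o_i=o\}$. It contains all chains from $o$. Put $\theta=\lambda^3T$, and repeat the following while at least $\theta$ centres of $U$ remain.

1. Take a smallest ball $B$ that contains $B_o$ for $\theta$ remaining centres $o$. These centres form a *group*. Let $r$ be the radius of $B$, and $9B$ the concentric ball of radius $9r$.
2. Block all $r$-prominent pairs in $9B$. There are $O(T)$ of them.
3. Remove from consideration all remaining centres of $U$ in $9B$.

Step 3 removes $O(\theta)$ centres. To see this, cover $9B$ by $O(1)$ balls of radius $r/4$. By minimality of $r$, each contains fewer than $\theta$ remaining centres whose ball $B_o$ has radius at most $r/4$. By Observation 1, only $O(T)$ centres in $9B$ have a larger ball. The number of groups is therefore $g=\Omega(n/\theta)=\Omega(\lambda^3)$.

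Consider a chain that starts in a later group and ends in $B$. It starts outside $9B$, so it has a step with label at least $r$. The last such step ends at an $r$-prominent pair in $9B$, which is blocked. Hence different groups affect disjoint sets of trajectories.

Let $X$ be the union of the $\lceil g/\lambda^2\rceil$ groups that affect the least mass. By (5), this mass is $O(Z/\lambda^2)$. We have $|X|\ge g\theta/\lambda^2=g\lambda T$ and $|Y|=O(gT)$. Thus $|X|-|Y|=\Omega(n/\lambda^2)$, which is at least $n/\lambda^3$ for large $N$. ∎

Fix $X$ and $Y$ as in the lemma. If $n<\lambda^6T$, let both be empty. So far no random choice has been made.

### 3.4 A Solution Adapted to a Random Grid

Let $s_{\max}$ be the least scale that is at least $3\Lambda N$. Choose a shift uniformly from $[0,s_{\max})^d$. It defines nested grids of side $s$ for all scales $s\le s_{\max}$. A grid *cuts* a ball if the ball is not contained in one cell. For radius $R$ and side $s$ this has probability at most $2dR/s$.

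We define two events for a centre $f\in S$.

- It is *lost* if, for some scale $s\in[\Lambda^{-3},3N]$, the grid of side $\Lambda s$ cuts the ball of radius $c_0s$ around $f$. This has probability $O(1/\log^2N)$.
- It is *exposed* if, for some wide $i$ with $f_i=f$, the grid of side $mt_i$ cuts the ball of radius $c_0t_i$ around $f$. This has probability $O(\lambda/m)=O(1/(\lambda^7T))$.

A pair is *switched* if it is unprotected and $f_\pi$ is exposed. It is *raised* if it is affected or lies in the reach of a switched pair.

We build a set $V$ of centres. Each pair contributes one centre, given by the first row that applies.

| Condition | Centre |
|---|---|
| $f_\pi$ is lost | $f_\pi$ |
| $\pi$ is switched | $f_\pi^+$ |
| $\pi$ is raised | $o_\pi^+$ |
| otherwise | $o_\pi$ |

In addition, $V$ contains $U\setminus X$, the centre $o_\pi^+$ for every blocked pair, and all unpaired centres of $S$ that are lost or exposed.

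Trajectory $i$ gets a centre $v_i\in V$ by the first of the following rules that applies.

1. If $f_i$ is lost, or is unpaired and exposed, let $v_i=f_i$.
2. If $i$ is wide and $f_i$ lies in a switched pair $\pi$, let $v_i=f_\pi^+$.
3. If $o_i\in V$, let $v_i=o_i$.
4. Let $v_i$ be the cheapest centre of $V$ within distance $c_0t_i$ of $f_i$.

Rule 4 is well defined, because the centre contributed by $b(i)$ is close enough.

**Lemma 3.5.** *With probability $1-o(1)$, we have $|V|\le\ell$ and $\sum_iw_iD_i(v_i)\le\mathrm{Opt}+11\eta Z$.*

*Proof.* Let $\ell'$ be $\ell$ minus the number of pairs. Then $n\le\ell'$, and $S$ has at most $\ell'$ unpaired centres. Let $e$ be the number of them that are lost or exposed. For $|V|\le\ell$ it suffices that
$$e\le\ell'-n+|X|-|Y|.$$
This is trivial if $\ell'=0$. Otherwise Markov's inequality gives $e<\ell'/(2\lambda^6T)$ with probability $1-O(1/\lambda)$. If $n\ge\lambda^6T$, the right-hand side is at least $\ell'/\lambda^3$. If $n<\lambda^6T$ and $\ell'>2\lambda^6T$, it is at least $\ell'/2$. In the remaining case $e=0$. This proves the first claim.

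We turn to the cost. Rule 1 gives $D_i(v_i)\le2t_i^2$. Under rule 2 we have $\sigma_\pi\le\Lambda\rho(f_i)\le\Lambda^2t_i$, so (3) gives $D_i(v_i)=O(t_i^2)$. Rule 4 always gives $O(t_i^2\log N)$, by (4).

We claim that rule 4 gives $O(\lambda t_i^2)$ unless $b(i)$ or the pair of $o_i$ has a lost centre. Assume that neither has. By Lemma 3.1, the claim holds whenever $b(i)$ is raised or blocked. Since $o_i\notin V$, there are three cases.

- **Case 1: $o_i\in X$.** The step from $o_i$ to $b(i)$ is a chain, so $b(i)$ is raised or blocked.
- **Case 2: $o_i$ lies in a switched pair $\pi$.** If $t_i\ge\sigma_\pi$, Lemma 3.1 applies to $f_\pi^+$. Otherwise $b(i)$ is in the reach of $\pi$, and so is raised.
- **Case 3: $o_i$ lies in a raised pair $\pi$ that is not switched.** If $t_i\ge\sigma_\pi/\Lambda^3$, then $o_\pi^+$ is within $c_0t_i$ of $f_i$ and costs $O(t_i^2)$ by (3). Otherwise the chain that raised $\pi$ extends to $b(i)$, which is therefore raised or blocked.

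This proves the claim. Its exception has probability $O(1/\log^2N)$.

If $i$ is not affected, it uses rule 3 unless $f_i$ is lost or exposed, or the pair of $o_i$ has a lost centre, or that pair is in the reach of a switched pair. By Lemma 3.3(a), these events have total probability $O(\lambda^{-5})$.

By (5) and Lemma 3.4, the expected cost of all trajectories that do not use rule 3 is thus
$$O\Big(\lambda\cdot\frac{Z}{\lambda^2}+\lambda\cdot\frac{Z}{\lambda^5}+\log N\cdot\frac{Z}{\log^2N}\Big)=O(Z/\lambda).$$
So this cost is at most $\eta Z$ with probability $1-o(1)$. The other trajectories are covered by (5). ∎

Let $h_i$ be the least scale $h\ge t_i$ such that $f_i$ and $v_i$ lie in one cell of side $h$.

**Lemma 3.6.** *We have $h_i\le\Lambda t_i$. If $h_i>mt_i$, then $i$ is narrow or $f_i$ lies in a protected pair.*

*Proof.* Under rule 1, $h_i=t_i$. Under the other rules $f_i$ is not lost.

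Under rule 2, apply this with $s=\sigma_\pi/\Lambda^3$. It shows that $f_i$ and $f_\pi^+$ share a cell of side $\sigma_\pi/\Lambda^2\le t_i$. So again $h_i=t_i$.

Under rules 3 and 4 we have $|v_i-f_i|\le c_0t_i$, and hence $h_i\le\Lambda t_i$. If $h_i>mt_i$ and $i$ is wide, then $f_i$ is exposed. Since rules 1 and 2 did not apply, it lies in a protected pair. ∎

Finally, thin the assignment $v_i$ with the scales $t_i$, using the boxes refined by the grids. Each $v_i$ stays in its cell of side $t_i$, so $h_i$ does not change. From now on $v_i$ denotes the thinned assignment. It satisfies $|v_i-f_i|\le(c_0+1)t_i$. In the event of Lemma 3.5, its cost is at most $\mathrm{Opt}+22\eta Z$.

**Lemma 3.7.** *Let $K=\lambda^{(d+5)^2}$, and let $Q$ be a cell of side $s\ge1$.*

*(a) There are at most $K$ distinct centres $v_i\in Q$ with $h_i\ge s$.*

*(b) There are at most $K$ distinct values $(v_i,h_i)$ with $f_i\in Q$ and $r_i\le s\le h_i$.*

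*Proof.* Given $t_i$, there are $O(\lambda)$ possible values of $h_i$.

First consider trajectories with $t_i\ge s$. For (a), Observation 1 gives $O(T)$ centres. For (b), let $\delta_Q$ be the distance from $Q$ to $O^*$. By (6),
$$\max(s,\delta_Q/3)\le t_i\le\Lambda(\delta_Q+\sqrt d\,s).$$
So $t_i$ takes $O(\lambda)$ values. For each of them $v_i$ lies within $O(t_i)$ of $Q$, which leaves $O(T)$ centres.

Now let $t_i<s$. In both parts, $f_i$ and $v_i$ are within $O(s)$ of $Q$. Also $t_i\ge s/\Lambda$, so we may fix one of $O(\lambda)$ values $t=t_i$. If $t\ge s/m$, Observation 1 gives $O(m^dT)$ centres.

If $t<s/m$, then $h_i>mt$. Each $f_i$ allows $O(T)$ centres $v_i$, so it remains to count the centres $f_i$. We use Lemma 3.6.

- If $i$ is narrow, then $\rho(f_i)>\Lambda t\ge\max(s,2\delta(f_i))$. Observation 2 leaves $O(T)$ possibilities.
- If $i$ is wide, then $f_i$ lies in a protected pair of rank $\rho\in[t/\Lambda,\Lambda t]$. Since $s\le\Lambda^2\rho$, this pair is within $O(\Lambda^2\rho)$ of the midpoint of $Q$. Summing Lemma 3.3(b) over the ranks leaves $O(\lambda^3T^3)$ possibilities.

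The total is $O(\lambda^2m^dT+\lambda^5T^4)$, which is at most $K$ for large $N$. ∎

### 3.5 Dynamic Programming

The *nodes* are the cells of side $s\in[1,s_{\max}]$ that lie within distance $(c_0+1)s$ of $S$. They form a forest with $O(k\log N)$ nodes, depth $O(\log N)$ and at most $2^d$ children per node. For a node $Q$ of side $s$, let $\mathcal B_Q$ be the set of $(s/\Lambda)$-boxes that meet $Q$. It has $O(\Lambda^dT)$ elements.

A *labelling* gives each node two sets of at most $K$ boxes,
$$E_Q\subseteq\mathcal B_Q,\qquad I_Q\subseteq E_Q\cup I_{\mathrm{parent}(Q)},$$
where the last set is empty for a root. The boxes of $E_Q$ are those known to contain a centre. The boxes of $I_Q$ are those available to trajectories.

A box of $E_Q$ is *opened* if it contains no box of $E_{Q'}$ for any child $Q'$ of $Q$. Trajectory $i$ belongs to the node $Q$ of side $r_i$ that contains $f_i$, and pays
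$$w_i\min_{B\in I_Q}\ \sup_{v\in B}D_i(v).$$
As $D_i$ is convex, the supremum is the largest value at a corner of $B$. The cost of a labelling is the total payment.

Place one centre in each opened box. By induction, every box of every $E_Q$ then contains a centre, and so does every box of every $I_Q$. A labelling with at most $\ell$ opened boxes thus gives a classification with at most $\ell$ classes and no larger cost.

**Lemma 3.8.** *In $k\cdot2^{\lambda^{O(1)}}$ time we can compute a classification with at most $\ell$ classes whose cost is at most $\mathrm{Opt}+40\eta Z$ with probability at least $1/2$.*

*Proof.* Assume the event of Lemma 3.5. We first exhibit a good labelling. Let $Q$ be a node of side $s$.

For each used centre $v\in Q$, put its $(s/\Lambda)$-box into $E_Q$ if
$$\min\{t_i:v_i=v\}\le s\le\max\{h_i:v_i=v\}.$$
All cells containing $v$ with these side lengths are nodes. Except at the smallest side length, the box of $v$ contains a box of a child. So at most $|V|\le\ell$ boxes are opened.

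For each $i$ with $f_i\in Q$ and $r_i\le s\le h_i$, put the $(h_i/\Lambda)$-box of $v_i$ into $I_Q$. This box is in $E_Q$ if $s=h_i$, and in $I_{\mathrm{parent}(Q)}$ otherwise.

By Lemma 3.7, both sets have at most $K$ boxes. Since $h_i/\Lambda\le t_i$, Lemma 2.2 and (5) bound the cost of this labelling by $\mathrm{Opt}+33\eta Z$.

For the search, join the roots by a balanced binary tree with empty labels. At each node, round the cost of its subtree up to a number $(1+1/\log^2N)^a$ with $a\ge0$ an integer, and discard values above $2Z$. This leaves $O(\log^3N)$ values. Over the whole tree, rounding adds $O(k\log N)=o(Z)$ and multiplies by $1+o(1)$.

A label of $Q$ uses only boxes of $Q$ and its ancestors, so there are $(\log N)^{O(K)}=2^{\lambda^{O(1)}}$ labels. For each node, label and rounded cost, we store the least number of boxes opened in the subtree. We compute these entries bottom-up by trying all combinations of entries of the children. This takes $2^{\lambda^{O(1)}}$ time per node and per trajectory.

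We return the cheapest solution with at most $\ell$ opened boxes, or the reference classification if that is better. ∎

### 3.6 Analysis

It remains to find a first reference classification. For points in fixed dimension, Feder and Greene [13] compute in $O(k\log k)$ time a partition into at most $\ell$ parts, each contained in a ball of radius $R$, where $R$ is at most twice the least possible radius. Apply this to the points $u_i$.

By (2) and $w_i\ge1$, we have $\mathrm{Opt}\ge R^2/4$. Add $R$ to every coordinate of each ball's centre. The new centre dominates its part coordinatewise, so (2) bounds the cost by $8dNR^2\le32dN\cdot\mathrm{Opt}$.

Now apply Lemma 3.8 repeatedly, and stop if the cost is zero. After $a$ successful rounds the cost is at most
$$\frac{\mathrm{Opt}}{1-\varepsilon/4}+4^{-a}\cdot32dN\cdot\mathrm{Opt}.$$
By a Chernoff bound, $O(\log N)$ rounds suffice.

**Theorem 3.9.** *Fix $d$ and $\varepsilon>0$. Given $k$ vectors in $\mathbb R^d_{\ge0}$, weights $w_i\ge1$ with sum $N$, and an integer $\ell$, a randomised real-RAM algorithm computes a classification with at most $\ell$ classes in $k\cdot2^{(\log\log N)^{O(1)}}$ time. With probability at least $1-1/N$, its cost (1) is at most $(1+\varepsilon)\mathrm{Opt}$. The exponent $O(1)$ depends only on $d$.*

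Up to an additive constant, the information criterion of [3] with penalty $p\ge0$ is $2\,\mathrm{cost}(\mathcal C)+p|\mathcal C|$. Trying the $O(\log k)$ values $\ell=\lfloor(1+\varepsilon)^a\rfloor$ approximates this expression within $1+\varepsilon$ with high probability, for all $p$ at once and in the same time bound.

## 4 Hardness

Both reductions start from vertex cover in $n$-vertex graphs of bounded degree. By the PCP theorem and the reductions of [18], it is NP-hard to approximate this problem within some constant factor above 1. With the sparsification lemma [16] and Dinur's PCP of quasi-linear size [12], the exponential time hypothesis (ETH) rules out such an approximation in time $2^{n/\log^{a}n}$, for some constant $a$.

Subdividing every edge twice increases the minimum cover size $\tau$ by the number of edges, and so preserves a constant gap. We may therefore assume that a proper 3-colouring is given.

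### 4.1 Dependence on the Total Length

Fix $c\ge2$, and put
$$q=\lceil n^{1/c}\rceil,\qquad B=n^{10},\qquad H=B^{q+2},\qquad \mu=n^{-3}.$$
Give the vertices distinct vectors $z\in\{2,\dots,q+1\}^c$. The *address* $a(v)$ of vertex $v$ consists of three blocks of length $2c$. The block for the colour of $v$ is $(z,(q+3)\mathbf 1-z)$, and all other entries are 1. The address $a(e)$ of an edge is the coordinatewise maximum of those of its endpoints. Then $a(v)\le a(e)$ if and only if $v\in e$.

Let $P_v$ have coordinates $2^{-B^{a_j(v)}}$. We set $\ell=2n$ and create the following trajectories in dimension $6c+2$, using the original coordinates of (1).

| Trajectory | Weight | Vector |
|---|---|---|
| anchor of $v$ | $2^{B^2H}$ | $(P_v,\ 0,\ 0)$ |
| bait of $v$ | $2^{BH}$ | $(P_v,\ 0,\ 2^{-BH}/(B^2H))$ |
| tether of $v$ | $2^{H}$ | $(P_v,\ 0,\ \mu2^{-H}/(BH))$ |
| edge $e$ | $1$ | $((\mu B^{-a_j(e)})_j,\ \mu/H,\ 0)$ |

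Suppose first that we have a cover of size $\tau$. Give the anchor of each $v$ the parameter $(P_v,0,\mu2^{-B^2H})$, at cost $\mu$.

- If $v$ is not in the cover, use its bait vector as a second parameter. The bait pays nothing and the tether pays $O(\mu)$.
- If $v$ is in the cover, use $(P_v,\mu2^{-H},\mu2^{-H}/(BH))$ as a second parameter. The tether and each incident edge pay $O(\mu)$. The bait joins the anchor and pays at most $\ln2$.

Thus $\mathrm{Opt}\le\tau\ln2+o(1)$.

Conversely, consider a classification of cost at most $2n$. A parameter serving the anchor, bait or tether of $v$ agrees with $P_v$ within a factor 2 in its first $6c$ coordinates. Otherwise the cost would be $\Omega(2^{H-H/B})$. So different vertices use different classes.

The last coordinate of an anchor's parameter is at most $2n2^{-B^2H}$. In that class the bait pays at least $(1-o(1))\ln2$, and the tether would pay $\Omega(\mu B)>2n$. Hence every vertex has exactly two classes, and there are no others.

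Suppose that edge $e$ is in a class of $v$. If $a_j(v)>a_j(e)$ for some $j$, then $e$ pays $\Omega(\mu B)$. So $v\in e$. If this class contained the anchor or the bait, its second-to-last coordinate would be at most $2n2^{-BH}$, and $e$ would again pay $\Omega(\mu B)$. So the bait of $v$ shares a class with the anchor. The vertices with this property form a cover of size at most $(1+o(1))\,\mathrm{cost}/\ln2$.

The instance has $k=O(n)$ and $\log\log N=O(n^{1/c}\log n)$. All its numbers are rationals with $O(\log N)$ bits, and it can be written down in $2^{O(n^{1/c}\log n)}$ time. This proves the following.

**Theorem 4.1.** *Assume ETH. There is $\varepsilon>0$ such that, for every integer $c\ge2$ and $d=6c+2$, no algorithm approximates (1) with at most $\ell$ classes within $1+\varepsilon$ using $k^{O(1)}2^{O((\log\log N)^{c-1})}$ bit operations. This holds for rational inputs with $O(\log N)$ bits per number. Under randomised ETH it also holds for randomised algorithms.*

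### 4.2 Several Diffusion Coefficients

Consider Brownian motion observed without location error, with a separate diffusion coefficient in each coordinate. Up to a constant factor, the divergence in (1) is replaced by the Itakura–Saito divergence
$$\sum_j\Big(\frac{x_j}{y_j}-\ln\frac{x_j}{y_j}-1\Big).$$

Put $B=2^{n^2}$, $\beta=\ln B$ and $W=n^4$. We describe vectors by their exponents to base $B$. If the exponents of $x_j$ and $y_j$ differ by $\Delta\ge0$, that coordinate costs at least $\beta\Delta-1$. If $y_j\ge x_j$, it costs at most $\beta\Delta$.

We use three blocks of two coordinates. Vertex $v\in\{1,\dots,n\}$ has $(10nv,-10nv)$ in the block of its colour. An edge has $(10nv+1,-10nv)$ in the block of each endpoint $v$. All other entries are $20n^2$. Take $W$ copies of each vertex and one of each edge, and set $\ell=n$.

Given a cover, use the vertex vectors as parameters, but increase the entry $10nv$ by 1 for each $v$ in the cover. Every edge is then dominated by a parameter. The cost is at most $\tau W\beta+O(n^3\beta)=(\tau+o(1))W\beta$.

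Conversely, suppose that the cost is at most $2nW\beta$. The cheapest parameter for a vertex is within $3n$ of it in every exponent. Distinct vertices differ by at least $10n$ in some exponent, so this matches the parameters with the vertices.

Every exponent of an edge's parameter is at least that of the edge minus $1/n$, since otherwise the edge pays $\Omega(2^n)$. The parameter must therefore be that of an endpoint $v$, with the entry $10nv$ increased by at least $1-1/n$. The copies of $v$ then pay at least $(1-o(1))W\beta$ in total. This gives a cover of size at most $(1+o(1))\,\mathrm{cost}/(W\beta)$.

**Theorem 4.2.** *For the Itakura–Saito divergence with $d=6$, unit weights and rational coordinates given in binary, classification into at most $\ell$ classes has no polynomial-time approximation scheme unless P = NP.*

## 5 Discussion

We gave an approximation scheme for classification under categorical and Poisson models with any fixed number of parameters. It works because their divergence has only a logarithmic singularity. As a result, a ball meets few boxes (Lemma 2.2), and a very small lift makes a centre useful to its neighbours (Lemma 3.1). Theorem 4.2 shows that some property of the model is needed. It would be interesting to characterise the models that admit such a scheme.

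The factor $2^{(\log\log N)^{O(1)}}$ is not an artefact of the method. By Theorem 4.1, under ETH its exponent must grow at least linearly in $d$ for algorithms measured in bit operations. Our exponent is quadratic in $d$, and we do not know the right order.

The constants in the algorithm are very large, and we do not propose it as a practical method. We also leave open the Brownian case with between two and five diffusion coefficients.

## References

[1] Ackermann, M.R., Blömer, J., Scholz, C.: Hardness and non-approximability of Bregman clustering problems. ECCC report TR11-015 (2011)

[2] Ackermann, M.R., Blömer, J., Sohler, C.: Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms* **6**(4) (2010)

[3] Alewijnse, S.P.A., Buchin, K., Buchin, M., Sijben, S., Westenberg, M.A.: Model-based segmentation and classification of trajectories. *Algorithmica* **80**(8), 2422–2452 (2018)

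[4] Arora, S., Raghavan, P., Rao, S.: Approximation schemes for Euclidean $k$-medians and related problems. In: Proc. STOC (1998)

[5] Banerjee, A., Merugu, S., Dhillon, I.S., Ghosh, J.: Clustering with Bregman divergences. *Journal of Machine Learning Research* **6**, 1705–1749 (2005)

[6] Charikar, M., Guha, S., Tardos, É., Shmoys, D.B.: A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences* **65**(1), 129–149 (2002)

[7] Chaudhuri, K., McGregor, A.: Finding metric structure in information theoretic clustering. In: Proc. COLT (2008)

[8] Cicalese, F., Laber, E., Murtinho, L.: New results on information theoretic clustering. In: Proc. ICML (2019)

[9] Cohen-Addad, V., Feldmann, A.E., Saulpic, D.: Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM* **68**(6) (2021)

[10] Cohen-Addad, V., Karthik C.S., Saulpic, D., Schwiegelshohn, C.: Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846 (2026)

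[11] Cohen-Addad, V., Klein, P.N., Mathieu, C.: Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM Journal on Computing* **48**(2), 644–667 (2019)

[12] Dinur, I.: The PCP theorem by gap amplification. *Journal of the ACM* **54**(3) (2007)

[13] Feder, T., Greene, D.H.: Optimal algorithms for approximate clustering. In: Proc. STOC, pp. 434–444 (1988)

[14] Friggstad, Z., Rezapour, M., Salavatipour, M.R.: Local search yields a PTAS for $k$-means in doubling metrics. *SIAM Journal on Computing* **48**(2), 452–480 (2019)

[15] Har-Peled, S.: A simple proof of the existence of a planar separator. arXiv:1105.0103 (2011)

[16] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**(4), 512–530 (2001)

[17] Jaiswal, R., Kumar, A., Sen, S.: A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. arXiv:1201.4206 (2012)

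[18] Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* **43**(3), 425–440 (1991)
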